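# Contrastive Learning Parses Scenes into Objects and Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory describes contrastive learning as the inversion of a generative process whose latent state is one vector. A visual scene, however, contains a varying number of interchangeable objects, which have parts and interact. Existing guarantees for recovering objects restrict how they are rendered. We prove that InfoNCE, with a similarity that sums over the correspondences between two views, recovers such scenes under any renderer whose output determines the scene. If objects and parts move by von Mises-Fisher noise and may appear or disappear, every optimal encoder outputs the true parse forest up to a linear readout. This requires no decoder, no continuity, and no knowledge of the number of objects, the depth of the hierarchy or the latent dimension. A second theorem identifies objects together with their nonlinear interacting dynamics. Both rest on a uniqueness theorem for sums of exponentials of unknown finite-rank kernels, which takes the theory beyond log-linear conditionals.

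## 1 Introduction

Contrastive learning trains an encoder to tell related observations from unrelated ones. Zimmermann et al. (2021) explained what such an encoder learns. If the latent state lies on a hypersphere and related observations differ by von Mises-Fisher (vMF) noise, minimizers of the InfoNCE loss return that state up to an orthogonal map. The mixing function can be any differentiable injection. Their paper closes by proposing that the theory be extended to compositionality, hierarchy and objects.

Such an extension is needed for images that show more than one thing. The latent state of a scene is an unordered collection of varying size. Between two views, objects move, enter and leave, and the learner is not told which is which. The available guarantees obtain objects from structure in the renderer, for example by assuming that each pixel depends on one object. Shadows and reflections already violate this assumption.

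There is also a technical obstacle. The usual proofs take the logarithm of the conditional density and obtain a linear or metric identity. When the correspondence between objects is unobserved, the conditional is a *sum* of exponentials, and its logarithm has no such structure. Classical results on mixtures do not apply, because both the parameters and the sufficient statistics are unknown functions of the observations.

We show that such sums can nevertheless be compared term by term. As a consequence, the statistics of positive pairs force a slot encoder to find the objects, however they are drawn. Our contributions are as follows:

- We prove a uniqueness theorem for sums of exponentials of measurable finite-rank kernels (Theorem 1).
- We show that optimal encoders recover the objects of a scene, their parts, the part–whole relation and all attributes. A linear readout sends every surplus slot to zero (Theorem 2).
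- We show that a contrastive world model recovers the objects and their interacting dynamics up to one rigid motion (Theorem 3).
- We show that recovery of the parse is stable, uniformly over renderers (Theorem 4). If objects never appear or disappear, three objects suffice to bind attributes correctly, while two do not (Theorem 5).

## 2 Related Work

**Contrastive learning and nonlinear ICA.** InfoNCE is due to van den Oord et al. (2018), and Ma & Collins (2018) characterized its optimum for finitely many negatives. Identifiability from related observations was developed by Hyvärinen & Morioka (2017), Khemakhem et al. (2020) and Roeder et al. (2021). Matthes et al. (2023) extended Zimmermann et al. (2021) to non-uniform marginals by adding a learned bias to the score, a device we adopt. Rusak et al. (2024) treated anisotropic noise. All of these results identify an ordered vector of fixed length.

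**Objects and parts.** The closest guarantees constrain the renderer. Brady et al. (2023) require each pixel to depend on at most one slot. Lachapelle et al. (2023) require additivity, Brady et al. (2025) bound the order of interactions between slots, and Kori et al. (2024) use piecewise affine decoders. Mansouri et al. (2024) point out that interchangeable objects break the injectivity assumed in nonlinear ICA. They recover attributes from sparse perturbations of images that separate into object patches.

Set-valued contrastive objectives and world models have been studied empirically (Kipf et al., 2020; Löwe et al., 2020). Learning parse trees remains a challenge (Hinton, 2021; Karimi Mamaghan et al., 2026). We know of no earlier theorem that recovers them under an arbitrary renderer.

**Mixtures and transcendence.** Finite mixtures of linearly independent densities are identifiable (Yakowitz & Spragins, 1968). This covers softmax mixtures with known features (Bing et al., 2024). Kivva et al. (2022) allow an unknown piecewise affine mixing. Our Lemma 2 belongs to the tradition of functional transcendence (Kolchin, 1968; Ax, 1971), from which its elimination step is borrowed. Umehara (1988) proved a related infinite-rank statement for a single exponential in Kähler geometry.

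## 3 Theory

Throughout, maps are measurable and identities hold almost everywhere. Let $x\sim p$ be an anchor, $y_0\sim p(\cdot\mid x)$ its positive, and $y_1,\dots,y_M\sim q$ independent negatives, with $M\ge1$. Except in Sec. 3.3, $q=p$. The InfoNCE loss of a score $\psi$ is

$$
\mathcal L(\psi)=\mathbb E\Big[-\log\frac{e^{\psi(x,y_0)}}{\sum_{l=0}^M e^{\psi(x,y_l)}}\Big].
$$

Let $\mathcal L^*$ be its infimum over all scores. We call a model *optimal* if it attains $\mathcal L^*$.

**Scenes.** A scene is a nonempty rooted forest $T$, its *shape*, with a label $z_i\in\mathbb S^{N-1}$ at each node. Roots are objects and children are parts. The *level* of a node is its number of strict ancestors. The number of nodes is bounded, and nodes are numbered in any measurable way. Our only assumption on the renderer is that each observation $x$ determines its scene $Z(x)$.

A law on a Euclidean space is *spread* if no finite sum $\sum_r a_re^{\theta_r\cdot z}$, with distinct $\theta_r$ and nonzero $a_r$, vanishes with positive probability. We assume that the joint law of the labels, given the shape, is spread. Every density on a product of spheres qualifies (Lemma 3). Objects may thus be statistically dependent, and a label may combine several spherical or circular attributes with different radii.

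**Positive pairs.** A *correspondence* from one forest to another is a set $m$ of node pairs $(i,j)$ such that:

1. each $j$ occurs in at most one pair;
2. for each $(i,j)\in m$, either both nodes are roots or their parents form a pair in $m$.

It is *one-to-one* if each $i$ also occurs at most once. The empty set is allowed. We assume

$$
p(dy\mid x)\propto e^{\beta(y)}\Lambda(x,y)\,p(dy),\qquad
\Lambda(x,y)=\sum_m c_m\exp\Big(\kappa\sum_{(i,j)\in m}z_i(x)\cdot z_j(y)\Big).\tag{1}
$$

Here $\kappa>0$ and the function $\beta$ are unknown. The weights $c_m\ge0$ are unknown functions of $x$ and of the shape of $y$, and are positive for one-to-one $m$.

For example, let each object survive with a probability in $(0,1)$ and receive vMF noise, and let new objects arrive as a uniform Poisson process. Relative to the law of the arrivals, the new scene has density proportional to $\Lambda$, with $c_m=\lambda^{|m|}$ for one-to-one $m$ and $c_m=0$ otherwise. This is the standard transition model of multi-target tracking (Mahler, 2007). Applying it recursively to the parts of surviving objects gives a model for forests. Eq. (1) allows this law to be reweighted and restricted to admissible scenes.

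**Model.** The encoder maps $x$ to a forest of boundedly many *slots* $h_s(x)\in\mathbb S^{D-1}$. It chooses their number and arrangement. The score is

$$
\psi(x,y)=b(y)+\log\sum_n\hat c_n\exp\Big(\frac1\tau\sum_{(s,t)\in n}h_s(x)\cdot h_t(y)\Big),\tag{2}
$$

where $n$ ranges over correspondences between the two slot forests. The bias $b$, the temperature $\tau>0$ and the weights $\hat c_n$ may be learned. The weights obey the same conditions as $c_m$, with slot forests in place of shapes.

For flat forests and $\hat c_n=\lambda^{|n|}$ on all correspondences, the logarithm in (2) becomes

$$
\sum_t\log\Big(1+\lambda\sum_s e^{h_s(x)\cdot h_t(y)/\tau}\Big).
$$

This is a soft version of the late-interaction score of Khattab & Zaharia (2020). For deeper forests, the same weights give a tree kernel in the style of Collins & Duffy (2001), computable in quadratic time.

The argument has three stages. Optimality first yields an identity between two sums of exponentials. We then split this identity into its terms on small cells of the observation space. Finally, the combinatorics of correspondences identifies slots with nodes and makes the identification agree across cells. All proofs are in the appendix.

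### 3.1 Contrastive learning separates the terms of a mixture

The first stage is known (Ma & Collins, 2018).

**Proposition 1.** *Suppose $p(dy\mid x)=r(x,y)\,q(dy)$ with $r>0$. A score is optimal if and only if $\psi(x,y)=\log r(x,y)+a(x)$ for some function $a$.*

If $D\ge N$, the ground truth therefore defines an optimal model. Hence every global minimizer over a model family that contains the ground truth is optimal.

A kernel has *finite rank* if it is a finite sum of products $u(x)v(y)$. It is *additive* if it equals $a(x)+b(y)$.

**Theorem 1 (Sums of exponentials agree term by term).** *Let $(\mathcal X,p)$ and $(\mathcal Y,q)$ be probability spaces. Suppose finitely many finite-rank kernels satisfy*

$$
\sum_l e^{k_l(x,y)}=\sum_l e^{k'_l(x,y)}.
$$

*Then, up to null sets, both spaces have countable partitions into cells of positive measure with the following property. For all cells $E,F$ and every kernel $k$,*

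$$
\sum_{l:\,k_l\sim k}e^{k_l}=\sum_{l:\,k'_l\sim k}e^{k'_l}\quad\text{on }E\times F,
$$

*where $\sim$ means that the difference is additive on $E\times F$. The property persists under countable refinement.*

The two sums may have different lengths and ranks. Cells are unavoidable, since the terms can be listed in different orders in different regions. They do not appear in the conclusions that follow.

### 3.2 Contrastive learning identifies the parse of a scene

**Theorem 2 (Recovery of objects and parts).** *Let the data follow (1), and let a model of the form (2) be optimal, for any finite $D$ and any $M\ge1$. There are matrices $P_0,P_1,\ldots\in\mathbb R^{N\times D}$, independent of $x$, such that the following procedure returns $Z(x)$ for almost every $x$:*

1. *Replace each slot $h_s(x)$ at level $d$ by $P_dh_s(x)$.*
2. *Delete the slots that become zero, keeping the ancestor relation among the rest.*

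*Moreover, $\kappa\tau\le1$, and each nonzero $P_d$ equals $(\kappa\tau)^{-1/2}R^\top$ for a matrix $R$ with orthonormal columns. If $\kappa\tau=1$, the retained slots on that level are exactly the vectors $Rz_i$.*

An optimal encoder thus cannot merge two objects, split or duplicate one, or attach a part to the wrong whole. This holds even if a single slot is wide enough to store the entire scene. For flat encoders with $D=N$, the conclusion is

$$
\{h_s(x)\}_s=\{Rz_i(x)\}_i
$$

as multisets, for one orthogonal matrix $R$.

### 3.3 Contrastive learning identifies interacting objects in $\mathbb R^N$

We now let the motion of each object depend on all the others. The anchor $x$ may include past frames and actions. It determines predicted states $\mu_1(x),\dots,\mu_K(x)\in\mathbb R^N$ and survival weights $\alpha_i(x)>0$. The next observation $y$ determines objects $w_1(y),\dots,w_L(y)\in\mathbb R^N$. We assume

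$$
p(dy\mid x)\propto e^{\beta(y)}\sum_m\prod_{(i,j)\in m}\alpha_i(x)\,e^{-|w_j(y)-\mu_i(x)|^2/2}\;q(dy),\tag{3}
$$

where $m$ ranges over partial matchings. This describes objects that follow a joint law of motion with Gaussian noise, may vanish, and are joined by uniform arrivals in a bounded region.

The counts $K(x),L(y)\ge1$ are bounded, and each is at least $2$ with positive probability. Given $L$, the vector $(w_1,\dots,w_L)$ has a Lebesgue density under $q$. Given $K$, the law of $(\mu_1,\dots,\mu_K)$ gives no mass to affine hyperplanes. The last condition holds, for instance, if the current configuration has a density and evolves by a diffeomorphism.

The model consists of an encoder with outputs $v_t(y)\in\mathbb R^N$ and a predictor with outputs $(u_s(x),\gamma_s(x))\in\mathbb R^N\times(0,\infty)$. Each chooses a bounded number of slots. The score is

$$
\psi(x,y)=b(y)+\log\sum_n\prod_{(s,t)\in n}\gamma_s(x)\,e^{-|v_t(y)-u_s(x)|^2/2},\tag{4}
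$$

again with a sum over partial matchings.

**Theorem 3 (Recovery of objects and dynamics).** *If the data follow (3) and the model (4) is optimal, there are an orthogonal matrix $R$ and a vector $c$ such that, as multisets,*

$$
\{v_t(y)\}_t=\{Rw_j(y)+c\}_j,\qquad
\{(u_s(x),\gamma_s(x))\}_s=\{(R\mu_i(x)+c,\alpha_i(x))\}_i .
$$

The interactions need not be sparse, pairwise or smooth.

## 4 Violated Assumptions

### 4.1 Approximate minimizers and approximate models

Call a model (2) *$B$-bounded* if it has at most $B$ slots, $|b|\le B$, $\tau\in[1/B,B]$, all weights are at most $B$, and the one-to-one weights are at least $1/B$.

**Theorem 4 (Stability).** *Suppose $c_m$ and $\beta$ in (1) depend on observations only through their scenes. Fix these functions, $\kappa$, the law of the scenes, and $M,D,B$. For each $\delta>0$ there is an $\varepsilon>0$, independent of the renderer, with the following property.*

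*Every $B$-bounded model with $\mathcal L\le\mathcal L^*+\varepsilon$ admits readouts $P_d$ such that, with probability at least $1-\delta$, there is an injection $\iota$ from nodes to slots satisfying:*

- *$i$ is an ancestor of $i'$ if and only if $\iota(i)$ is an ancestor of $\iota(i')$;*
- *the readout of slot $\iota(i)$ is at distance less than $\delta$ from $z_i$;*
- *all other readouts have norm less than $\delta$.*

This also covers small misspecification. The per-sample loss of a $B$-bounded model lies in $[0,C]$ for some $C=C(B,M)$. Suppose the ground-truth model is $B$-bounded and the actual law of the training tuples is within total variation $\eta$ of the assumed law. Then an $\eta$-minimizer of the actual loss among $B$-bounded models has excess loss at most $(1+2C)\eta$ under (1).

### 4.2 Objects that never appear or disappear

Theorem 2 uses partial correspondences, however small their weights. If there are none, the answer depends on the number of objects.

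**Theorem 5 (Binding needs three objects).** *Let $\Omega\subseteq\mathbb S^{N-1}$ be a product of spheres of positive dimension that spans $\mathbb R^N$. Consider flat scenes of exactly $K$ objects, whose labels have a density on $\Omega^K$, and flat encoders with $K$ slots. In (1) and (2), give weight $1$ to bijections and $0$ to all other correspondences.*

*If $K\ne2$, every optimal model satisfies $\{R^\top h_s\}_s=\{\sqrt{\kappa\tau}\,z_i\}_i$ for one matrix $R$ with orthonormal columns. For $K=2$ this can fail.*

The case $K=1$ is the hyperspherical setting of Zimmermann et al. (2021). For $K=2$, an optimal encoder can give each object the color of the other, much like the illusory conjunctions of Treisman & Schmidt (1982).

## 5 Conclusion

The inversion of the data generating process by contrastive learning extends from latent vectors to structured scenes. Once the score sums over correspondences, the loss determines how many objects there are, which attributes and parts belong to each, and how they move.

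The results have clear limits. They concern the population loss and say nothing about reaching its minimum, and we report no experiments. The score family must contain, or nearly contain, the true conditional. Attributes are continuous, and a fully hidden object counts as absent. The stability modulus is not explicit. Quantitative rates and a geometric model of complete occlusion remain open.

## A Appendix

### A.1 Proofs for Sec. 3.1

**Proof of Proposition 1.** Place the positive at a uniformly random index $J$ among the $M+1$ candidates. The posterior of $J$ is proportional to $r(x,y_J)$. The loss equals the conditional entropy of $J$, which is finite, plus the expected KL divergence from this posterior to the softmax of $\psi$. The divergence vanishes exactly when $\psi-\log r$ takes the same value at all candidates. Since $r>0$, the law of the tuple is equivalent to $p\otimes q^{\otimes(M+1)}$, and Fubini's theorem gives the claim. ∎

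The next lemma lets us apply analytic arguments to measurable encoders. Submanifolds are embedded and real analytic, and may be single points.

**Lemma 1.** *Let $\mu$ be a Borel probability measure on a Euclidean space. There are countably many disjoint Borel sets $E$, each of positive measure and together of full measure, with the following property. Each $E$ lies in a connected submanifold $U$ such that any analytic function on $U$ vanishing almost everywhere on $E$ vanishes identically.*

*Proof.* Given a Borel set $S$ with $\mu(S)>0$, choose a connected submanifold $U$ of least dimension with $\mu(S\cap U)>0$. Let $\varphi\not\equiv0$ be analytic on $U$. Each zero of $\varphi$ has finite order. In a chart, it is therefore a zero of some partial derivative of $\varphi$, possibly $\varphi$ itself, whose gradient does not vanish there.

By the implicit function theorem, the zero set is covered by countably many connected submanifolds of lower dimension. Each meets $S$ in a null set, by minimality. Hence $E=S\cap U$ has the required property. A maximal disjoint family of such sets is countable and has full measure. ∎

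For connected analytic manifolds $U,V$, let $\mathcal R$ be the ring of finite sums $\sum a_i(\xi)b_i(\eta)$, with $a_i$ analytic on $U$ and $b_i$ analytic on $V$.

**Lemma 2.** *Let $k_1,\dots,k_r\in\mathcal R$, and suppose no difference of two of them is additive. If $\sum_l G_le^{k_l}=0$ with $G_l\in\mathcal R$, then all $G_l=0$.*

*Proof.* If $U$ or $V$ is a point, then $r=1$ and the claim is trivial. Otherwise, by analytic continuation, we may assume both are coordinate balls.

Take a nontrivial relation with the fewest terms. It has at least two terms, and its coefficients are nonzero. Since $k_2-k_1$ is not additive, there are a partial derivative $\partial$ in $\xi$ and a point $\xi_0$ such that $Q=\partial(k_2-k_1)$ has a nonconstant section $\varphi=Q(\xi_0,\cdot)$.

Differentiating the relation gives $\sum_l(\partial G_l+G_l\partial k_l)e^{k_l}=0$. Eliminating $e^{k_1}$ between the two relations gives a shorter one over $\mathcal R$, whose coefficients must all vanish. The coefficient of $e^{k_2}$ yields

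$$
G_1G_2Q=G_2\,\partial G_1-G_1\,\partial G_2.\tag{5}
$$

Let $\mathbb F$ be the fraction field of the analytic functions on $V$. The function $\varphi$ takes infinitely many values, so it is transcendental over $\mathbb R$. Chevalley's theorem states that a valuation extends to any field extension (Engler & Prestel, 2005, Sec. 3.1). Extend $-\deg$ from $\mathbb R(\varphi)$ to a valuation $\nu$ on $\mathbb F$, with values in an ordered abelian group and $\nu(0)=\infty$. It satisfies

$$
\nu(fg)=\nu(f)+\nu(g),\qquad \nu(f+g)\ge\min\{\nu(f),\nu(g)\},
$$

vanishes on nonzero constants, and has $\nu(\varphi)<0$.

For nonzero $G\in\mathcal R$, the sections $G(\xi,\cdot)$ span a finite-dimensional space $W_G$. The valuation attains a minimum $\nu_G$ on $W_G$, namely its minimum on any basis. The elements of larger valuation form a proper subspace. Since $\xi\mapsto G(\xi,\cdot)$ is analytic and spans $W_G$, we have $\nu(G(\xi,\cdot))=\nu_G$ for Lebesgue-almost every $\xi$. Also $\partial G(\xi,\cdot)\in W_G$, so its valuation is at least $\nu_G$.

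Evaluating (5) at a typical $\xi$ gives

$$
\nu_{G_1}+\nu_{G_2}+\nu_Q\ge\nu_{G_1}+\nu_{G_2}.
$$

This contradicts $\nu_Q\le\nu(\varphi)<0$. ∎

**Proof of Theorem 1.** Collect the factors of all kernels into vectors $\xi(x)$ and $\eta(y)$, so that each kernel is a bilinear form in $(\xi,\eta)$. Apply Lemma 1 to the laws of $\xi$ and $\eta$. The cells are the preimages of the resulting sets.

Consider two such sets, contained in manifolds $U$ and $V$. The difference of the two sums is analytic and vanishes almost everywhere on the product of the sets. By Fubini's theorem and Lemma 1, applied first in $\eta$ and then in $\xi$, it vanishes on $U\times V$.

Group the kernels whose differences are additive on $U\times V$. The signed sum of a group with representative $k$ is $Ge^k$ with $G\in\mathcal R$, because the exponential of an additive function has rank one. By Lemma 2, each group sums to zero. On the product of the cells, or of any subcells, each class of $\sim$ is a union of groups. ∎

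### A.2 Proofs for Sec. 3.2

**Lemma 3.** *A law with a density on a product of spheres of positive dimension is spread.*

*Proof.* An exponential sum that vanishes with positive probability vanishes on the whole product, by analyticity. A single term cannot vanish, so suppose there are at least two. Choose $u$ in the product with the numbers $\theta_r\cdot u$ distinct, and $v$ in the product orthogonal to $u$ in each factor. Restrict to the circle $u\cos t+v\sin t$ and put $\zeta=e^{\mathrm it}$. Then

$$
\sum_r a_r\exp(\lambda_r\zeta+\bar\lambda_r/\zeta)=0,\qquad \lambda_r=\tfrac12\theta_r\cdot(u-\mathrm iv).
$$

This identity extends to all $\zeta\ne0$, and the $\lambda_r$ are distinct. If $|\lambda_1|$ is maximal, the first term dominates as $\zeta\to\infty$ in the direction $\bar\lambda_1$, a contradiction. ∎

**Interactions.** For a bounded vector function $u$ on a cell, let $u^\circ$ be $u$ minus its mean on that cell. The *interaction* of a kernel $u(x)\cdot v(y)+a(x)+b(y)$ is $u^\circ(x)\cdot v^\circ(y)$. A bounded additive kernel with zero mean in each argument vanishes. Two such kernels are therefore equivalent under $\sim$ exactly when their interactions agree. Theorem 1 then reads:

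> (★) On each product of cells, the same interactions occur on both sides, and the terms with a given interaction have equal sums.

A spread law gives no mass to a hyperplane, which is the zero set of a function $e^{\theta\cdot z}-a$. So on every cell the coordinates of $z^\circ=(z_1^\circ,\dots,z_K^\circ)$ are linearly independent in $L^2$. An interaction $z^\circ(x)^\top Qz^\circ(y)$ thus determines its matrix $Q$. On $E\times E$, it is a symmetric positive semidefinite (PSD) kernel exactly when $Q$ is symmetric and PSD.

**Lemma 4.** *Suppose $u(x)\cdot u(y)=\zeta(x)\cdot\zeta(y)$ on $E\times E$, where $u,\zeta$ are bounded and the coordinates of $\zeta$ are linearly independent. Then $u=R\zeta$ with $R^\top R=I$.*

*Proof.* For $\varphi\in L^2(E)$, the vectors $\int\varphi u$ and $\int\varphi\zeta$ have equal norms. The map $\varphi\mapsto\int\varphi\zeta$ is onto. Hence $\int\varphi\zeta\mapsto\int\varphi u$ is a well-defined linear isometry $R$, and $\int\varphi\,(u-R\zeta)=0$ for all $\varphi$. ∎

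**Proof of Theorem 2.** Let $\hat\Lambda$ be the sum in (2). By Proposition 1,

$$
\hat\Lambda(x,y)=e^{a(x)+b_0(y)}\Lambda(x,y),\qquad b_0=\beta-b.
$$

Split the observation space into finitely many sets on which the true shape, the slot shape and the pattern of vanishing weights are constant. Apply Theorem 1 to each pair of these sets, absorbing the positive weights into the exponents. A common refinement gives one countable partition for which (★) holds on every product of cells.

Write $\downarrow i$ for $i$ together with its ancestors. Call a set *closed* if it contains the ancestors of its members. We use three immediate facts:

- The identity on a set is a correspondence exactly when the set is closed.
- Paired nodes have equal levels.
- Nodes $i,j$ of equal level are paired by the one-to-one *path correspondence* between $\downarrow i$ and $\downarrow j$.

*Step 1: slots are affine on each cell.* Work on $E\times E$. For a closed set $S$ of slots, the identity on $S$ has positive weight and a PSD interaction. By (★), this is the interaction of a true correspondence $m$. Read $m$ as a $0/1$ matrix, so that its interaction has matrix $\kappa\,m\otimes I_N$.

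Thus $m$ is symmetric and PSD, with at most one $1$ in each column. An off-diagonal $1$ at $(i,j)$ would force $m_{jj}=0$, which is impossible for a PSD matrix. So $m$ is the identity on a closed set $I(S)$, and

$$
\sum_{s\in S}h_s^\circ(x)\cdot h_s^\circ(y)=\kappa\tau\sum_{i\in I(S)}z_i^\circ(x)\cdot z_i^\circ(y).\tag{6}
$$

Subtract (6) for $\downarrow s\setminus\{s\}$ from (6) for $\downarrow s$. The coefficients on the right lie in $\kappa\tau\{0,\pm1\}$, and none is negative because the left side is PSD. Let $I_s$ be the set of nodes with positive coefficient. Summing over $s$ shows that $I(S)$ is the disjoint union of the sets $I_s$ with $s\in S$. In particular, all the $I_s$ are disjoint. Lemma 4 gives

$$
h_s^\circ=\sqrt{\kappa\tau}\sum_{i\in I_s}R_{E,i}z_i^\circ,\qquad R_{E,i}^\top R_{E,i}=I_N.
$$

Consequently, on any product $E\times F$, the interaction of a model correspondence $n$ has block $(i,j)$ equal to $\kappa R_{E,i}^\top R_{F,j}$ if $i\in I_s$ and $j\in I_t$ for some $(s,t)\in n$. All other blocks are zero.

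*Step 2: each node has its own slot, and ancestry is preserved.* Work again on $E\times E$ and fix a node $i$. By (★), some model correspondence $n$ has the same interaction as the identity on $\downarrow i$. Its block $(i,i)$ is nonzero. So $i\in I_s$ for a unique slot $s=\iota(i)$, and $(s,s)\in n$.

Then $(s',s')\in n$ for every ancestor $s'$ of $s$. Hence block $(i',i')$ is nonzero for every $i'\in I(\downarrow s)$, which gives $I(\downarrow s)\subseteq{\downarrow i}$. Since $I(\downarrow s)$ is closed and contains $i$,

$$
I(\downarrow\iota(i))={\downarrow i}.
$$

Thus $\iota$ is injective, and $i'\in{\downarrow i}$ exactly when $\iota(i')\in{\downarrow\iota(i)}$. Slots outside the image of $\iota$ are constant on $E$. We call them *idle*.

*Step 3: the linear maps agree across cells.* Let $i$ on $E$ and $j$ on $F$ have the same level $\ell$. Their path correspondence has block $(i,j)$ equal to $\kappa I_N$. By (★), some model correspondence pairs $\iota(i)$ with $\iota(j)$, and $R_{E,i}^\top R_{F,j}=I_N$.

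Both matrices have orthonormal columns, so they are equal. Denote their common value by $R_\ell$. The two slots also have a common level $d(\ell)$, which is strictly increasing in $\ell$ by Step 2.

On each cell, write $h_s=\sqrt{\kappa\tau}R_\ell z_i+e_s$ if $s=\iota(i)$, and $h_s=e_s$ if $s$ is idle, with constant vectors $e_s$. In the first case,

$$
1=\kappa\tau+|e_s|^2+2\sqrt{\kappa\tau}\,(R_\ell^\top e_s)\cdot z_i .
$$

Since hyperplanes have no mass, $R_\ell^\top e_s=0$ and $|e_s|^2=1-\kappa\tau$.

*Step 4: idle slots are read out as zero.* For a model correspondence $n$ on $E\times F$, let

$$
[n]=\{(i,j):(\iota(i),\iota(j))\in n\}.
$$

Pairs in $[n]$ have equal true levels, since $d$ is injective. By Step 3, the exponent of $n$ is

$$
\kappa\sum_{(i,j)\in[n]}z_i(x)\cdot z_j(y)+\theta_n\cdot z(y)+\text{a function of }x.
$$

Here the block of $\theta_n$ for a node $j$ of level $\ell$ is $\sqrt{\kappa/\tau}\,R_\ell^\top e_s$ if $n$ pairs an idle slot $s$ with $\iota(j)$, and is zero otherwise.

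By (★), every $n$ of positive weight has $[n]=m$ for a true correspondence $m$ of positive weight, and

$$
\sum_{n:\,[n]=m,\ \hat c_n>0}C_n(x)\,e^{\theta_n\cdot z(y)}=c_m(x)\,e^{a(x)+b_0(y)},\qquad C_n(x)>0.\tag{7}
$$

First take $E=F$ and let $m$ be the identity on all nodes. Every target slot $\iota(j)$ is then already paired with a non-idle slot, so all $\theta_n$ in (7) vanish. Hence $b_0$ is constant on each cell.

Now take any $E,F,m$ and fix a typical $x$. The left side of (7) is constant on $F$ and has positive coefficients. The labels are spread, so every $\theta_n$ is zero.

Let $s$ be an idle slot on $E$ at level $d(\ell)$. Choose a cell $F$ with a node $j$ of level $\ell$, and let $n$ be the path correspondence between $s$ and $\iota(j)$. Then $\theta_n=0$ gives $R_\ell^\top e_s=0$.

The theorem follows with $P_{d(\ell)}=(\kappa\tau)^{-1/2}R_\ell^\top$, and $P_d=0$ on all other levels. ∎

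### A.3 Proof for Sec. 3.3

**Proof of Theorem 3.** Apply Proposition 1 and Theorem 1 as before. Refine the cells so that all counts are constant and all vectors are bounded on each.

*Step 1: nonconstant slots correspond to objects.* On $E\times F$, the kernels $e_{ij}=\mu_i^\circ\cdot w_j^\circ$ are linearly independent. A true matching $m$ has interaction $\sum_{(i,j)\in m}e_{ij}$, which has rank $N|m|$. A single pair of slots has interaction $u_s^\circ\cdot v_t^\circ$, of rank at most $N$. By (★), the latter is zero or a single $e_{ij}$. Conversely, each $e_{ij}$ is a sum of such interactions, so it equals one of them.

If $u_s^\circ\cdot v_t^\circ=e_{ij}$, the coordinates of $v_t^\circ$ and of $w_j^\circ$ span the same space. Hence

$$
v_t^\circ=Aw_j^\circ,\qquad A^\top u_s^\circ=\mu_i^\circ
$$

for an invertible matrix $A$. Fix one such pair $(s,t)$. Any nonconstant target slot $t'$, on any cell, has with $s$ the nonzero interaction $\mu_i^\circ\cdot A^{-1}v_{t'}^\circ$. This must equal some $e_{ij'}$, so $v_{t'}^\circ=Aw_{j'}^\circ$ with the same $A$. Symmetrically, every nonconstant anchor slot satisfies $A^\top u_{s'}^\circ=\mu_{i'}^\circ$ for some $i'$.

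Every object has a slot, since every $e_{ij}$ occurs. If two target slots represented the same $j$, an anchor cell with $K\ge2$ would produce the interaction $e_{1j}+e_{2j}$. No true matching has this interaction. Duplicate anchor slots are excluded in the same way, using $L\ge2$.

We may therefore index the nonconstant slots by objects, with $v_j=Aw_j+c_j$ on each cell. We call the other slots idle.

*Step 2: the map is one rigid motion.* Let $\omega_{ij}$ and $\hat\omega_{st}$ be the factors in (3) and (4). For a set $S$ of slots, let $H_S$ be the total model weight of the matchings that avoid $S$ and whose pairs each contain an idle slot. Let $S(m)$ be the set of slots of the objects matched by $m$. Dividing (★) for $m$ by (★) for the empty matching gives

$$
H_{S(m)}\prod_{(i,j)\in m}\hat\omega_{ij}=H_\emptyset\prod_{(i,j)\in m}\omega_{ij}.\tag{8}
$$

For typical fixed $x$, both sides are analytic in $(w_1,\dots,w_L)$. They agree on a set of positive Lebesgue measure, and hence everywhere.

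Take $m=\{(i,j)\}$ and vary only $w_j$. Then $H_{S(m)}$ is constant. The sum $H_\emptyset$ is a positive constant plus one positive Gaussian function of $w_j$ for each idle anchor slot. So the quadratic polynomial $\log(\hat\omega_{ij}/\omega_{ij})$ is bounded, and therefore constant. Hence $H_\emptyset$ is constant too, and there are no idle anchor slots.

Moreover, $|Aw+c_j-u_i|^2-|w-\mu_i|^2$ is constant in $w$. Both squares have minimum zero, so they are equal. Thus $A$ is orthogonal and $u_i=A\mu_i+c_j$. This holds for all $i,j$ and all pairs of cells, so all $c_j$ equal one vector $c$. In particular, $\hat\omega_{ij}/\omega_{ij}=\gamma_i/\alpha_i$.

*Step 3: there are no idle target slots.* Now $H_S$ sums over matchings between anchor slots and idle target slots. In the subscripts below, numbers denote anchor slots. Take cells with $K,L\ge2$. Eq. (8), for matchings of sizes one and two, gives

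$$
\gamma_iH_{\{i\}}=\alpha_iH_\emptyset,\qquad H_\emptyset H_{\{1,2\}}=H_{\{1\}}H_{\{2\}}.\tag{9}
$$

Suppose an idle target slot $t$ exists. We show that $H_\emptyset H_{\{1,2\}}<H_{\{1\}}H_{\{2\}}$, by a standard exchange argument for matchings (cf. Heilmann & Lieb, 1972).

Let $(n,n')$ be a pair of matchings in which $n'$ avoids slots $1$ and $2$. In their union, the component of slot $1$ is an alternating path, possibly trivial. It enters anchor slots along edges of $n'$, so it misses slot $2$. Exchange the two matchings along this path. The first now avoids $1$ and the second avoids $2$.

This operation preserves the product of the weights. It is injective, since repeating the exchange undoes it. Its image omits the pair $(\{(2,t)\},\{(1,t)\})$, in which slots $1$ and $2$ are connected. This proves the strict inequality and contradicts (9).

So target cells with $L\ge2$ have no idle slots. Pairing one of them with any anchor cell makes all $H_S$ equal to $1$, and (8) gives $\gamma_i=\alpha_i$. For an arbitrary target cell, (8) then gives $H_{\{1\}}=H_\emptyset$, which excludes idle slots there as well. ∎

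### A.4 Proofs for Sec. 4

**Proof of Theorem 4.** Suppose the claim fails for some $\delta$. Take a sequence of renderers and $B$-bounded models that violate it and whose losses tend to $\mathcal L^*$. The density ratio $r$ depends only on the scenes, so by the proof of Proposition 1, $\mathcal L^*$ is the same for all renderers.

Let $o(x)$ list the slot forest, the slots, $b(x)$, $\tau$, and the weights at $x$ for all target shapes with at most $B$ slots. It takes values in a compact metric space, and the score is a continuous function of $(o(x),o(y))$.

Let $\rho_k$ be the law of $(Z(x),o(x))$ in the $k$-th model. Its first marginal is fixed, so the sequence is tight. Pass to a subsequence with $\rho_k\to\rho$ weakly and with converging temperatures. The loss of the $k$-th model is

$$
\int r(Z,Z_0)\,\Phi(o,o_0,\dots,o_M)\,d\rho_k^{\otimes(M+2)},
$$

where $\Phi$ is bounded and continuous. The ratio $r$ is integrable with respect to the fixed product law of $(Z,Z_0)$. Approximating it in $L^1$ by bounded continuous functions shows that these integrals converge to the corresponding integral for $\rho$. That integral therefore equals $\mathcal L^*$.

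Now regard $(Z,o)\sim\rho$ as an observation, with positive-pair density ratio $r$. This process satisfies (1), and the model that reads off $o$ is optimal for it. Theorem 2 supplies readouts $P_d$.

For these readouts, the set of pairs $(Z,o)$ that admit the required injection is open, because shapes are discrete and the inequalities are strict. It has $\rho$-measure one. By the portmanteau theorem, its $\rho_k$-measure tends to one, a contradiction. ∎

**Proof of Theorem 5.** Take cells as in the proof of Theorem 2, and stack the slots into one vector $h$. On $E\times E$, the identity bijection of slots has a PSD interaction. The only symmetric PSD permutation matrix is the identity. By (★) and Lemma 4,

$$
h^\circ=\sqrt{\kappa\tau}\,Vz^\circ,\qquad V^\top V=I_{KN}.
$$

Let $K\ge3$, and identify permutations with their matrices. By (★), there is a surjection $\phi:S_K\to S_K$ with

$$
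V^\top(\pi\otimes I_D)V=\phi(\pi)\otimes I_N.
$$

The right side is orthogonal, and $V^\top$ preserves the norm only of vectors in the range of $V$. Hence

$$
(\pi\otimes I_D)V=V(\phi(\pi)\otimes I_N).
$$

It follows that $\phi$ is an automorphism.

The permutation representation is the sum of the trivial and the standard irreducible representations. The last identity therefore shows that the standard representation is isomorphic to its twist by $\phi$. Comparing characters, $\phi$ preserves numbers of fixed points. It thus maps transpositions to transpositions, and such an automorphism of $S_K$ is inner.

After renumbering the slots on $E$, the map $V$ commutes with all permutations. So

$$
h_i=Az_i+A'\sum_jz_j+e_i
$$

for constant matrices $A,A'$ and constant vectors $e_i$. The identity $|h_1|^2=1$ holds on a subset of $\Omega^K$ of positive measure, and hence everywhere by analyticity. Its mixed difference in $z_2$ and $z_3$ gives $A'^\top A'=0$.

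Thus $V=I_K\otimes R_E$, where $R_E$ has orthonormal columns. This is also trivially true for $K=1$. As in Step 3 of the proof of Theorem 2, the unit norm gives $R_E^\top e_i=0$. On $E\times F$, the identity bijection of slots has interaction matrix $\kappa I_K\otimes R_E^\top R_F$. By (★), this equals $\kappa\,\pi\otimes I_N$ for some permutation $\pi$. Hence $R_E=R_F$.

For $K=2$, let $\Omega=2^{-1/2}(\mathbb S^1\times\mathbb S^1)$, and take independent uniform labels $z_i=(a_i,b_i)$. Set $\tau=1/\kappa$, use the bias $\beta$, and output the slots

$$
(a_1,b_2),\qquad(a_2,b_1).
$$

This set does not depend on the numbering of the objects. Each of the two bijections has the same exponent as in the ground truth, so the model is optimal. But each slot is independent of the two attributes it lacks, so no function of a single slot returns an object with positive probability. ∎
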